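# Learning coefficients of simplex Vandermonde matrix-type singularities and Poisson mixtures with shared components

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mixture with more components than the true distribution is a singular model, and its Bayesian information criteria depend on the log canonical threshold of its Kullback function. For Poisson mixtures, this is the threshold of a Vandermonde matrix-type singularity with one row of nonnegative weights, which was computed by Aoyagi and by Sato and Watanabe. We determine the threshold and its order for any number of rows, any degree step $Q$, any numbers of true and fitted components, and every symmetric Dirichlet prior. Several rows describe several populations that share their components. The critical Dirichlet parameter then depends on the number of redundant components. We also treat true weights that vanish, and true Poisson rates that vanish.

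**Keywords.** learning coefficient, Vandermonde matrix-type singularity, Poisson mixture, Dirichlet prior, phase transition

## Introduction

The parameters of an overfitted mixture are not identifiable, and its Fisher information degenerates. Half the number of parameters is then not the correct measure of its complexity.

Let $x_1,\dots,x_n$ be independent samples from a density $q$ with entropy $S$. For a model $p(x|w)$ with prior $\psi$, the Kullback function and the free energy are

$$K(w)=\int q(x)\log\frac{q(x)}{p(x|w)}dx,\qquad F_n=-\log\int\prod_{i=1}^np(x_i|w)\,\psi(w)dw .$$

When the model contains $q$ and satisfies Watanabe's conditions [1],

$$E[F_n]=nS+\lambda\log n-(\theta-1)\log\log n+O(1).$$

The learning coefficient $\lambda$ is the log canonical threshold of $K$, and $\theta$ is its order. The singular Bayesian information criterion [2] takes both numbers as input.

Aoyagi [3] studied Vandermonde matrix-type singularities whose $M\times H$ weight matrix has probability vectors as rows. Theorem 12 of [3] gives $\lambda$ for $M=Q=1$, one true component and a positive prior. Sato and Watanabe [4] extended it to $r$ true components, still with $M=Q=1$, a positive prior and positive true rates.

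Here we obtain $\lambda$ and $\theta$ for all $M,N,H,r,Q$ and all Dirichlet parameters $\alpha>0$ (Theorem 6). Theorem 8 allows arbitrary zeros among the true weights. Theorem 9 gives $\lambda$ when the true Poisson rates have arbitrary zeros, as in zero-inflated models. The proofs estimate volumes directly: once the component parameters are fixed, the rows are independent, so the required volume is an $M$-th moment.

For a single population, Rousseau and Mengersen [5] found that $\alpha=N/2$ separates the emptying of redundant components from their merging, where $N$ is the dimension of a component. Watanabe and Watanabe [6] computed $(\lambda,\theta)$ for two-component multinomial mixtures with a Dirichlet prior. Yamazaki and Kaji [7] studied Bernoulli mixtures, including boundary components, with exact results for $H=r+1$. Our formula contains the coefficient of reduced rank regression found by Aoyagi and Watanabe [8]. Hayashi [9] showed that reduced rank regression also governs latent Dirichlet allocation with a positive prior, a model in which only first moments occur.

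## 1. Main results

We write $X\lesssim Y$ if $X\le CY$ for a constant $C$ depending only on the model, the true distribution and the prior. We write $X\asymp Y$ if also $Y\lesssim X$. Put $\mathbf N_0=\{0,1,2,\dots\}$.

**Definition 1.** For $f\ge0$ on a parameter set with prior $\psi$, put $V(\varepsilon)=\psi\{w:f(w)\le\varepsilon^2\}$. The *log canonical threshold* of $f$ is

$$\lambda=\lim_{\varepsilon\to0}\frac{\log V(\varepsilon)}{2\log\varepsilon}.$$

Its *order* is $\theta$ if $V(\varepsilon)\asymp\varepsilon^{2\lambda}|\log\varepsilon|^{\theta-1}$ for small $\varepsilon$.

In that case $\int f^z\psi\,dw\asymp(z+\lambda)^{-\theta}$ as $z\downarrow-\lambda$. For analytic $f$, this is therefore the usual definition by the largest pole of the zeta function, and $\lambda$ is the minimum of the local thresholds $\lambda_{w^*}$.

**Definition 2 (Simplex Vandermonde matrix-type singularity).** Let $M,N,Q\ge1$ and $H\ge r\ge1$, and put $h=H-r$. Let $b_1^*,\dots,b_r^*$ be distinct points of a compact box $\mathcal B\subset\mathbf R^N$ with nonempty interior. Let $(a^*_{ks})$ be a nonnegative $M\times r$ matrix with row sums one and no zero column. The parameter set is

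$$W=\Big\{w=(a_{ki},b_i)_{k\le M,\,i\le H}\ :\ a_{ki}\ge0,\ \sum_{i=1}^Ha_{ki}=1,\ b_i\in\mathcal B\Big\}.$$

Unless stated otherwise, the prior satisfies $\psi(w)\asymp\prod_{k,i}a_{ki}^{\alpha-1}$ with $\alpha>0$. For a function $f$ on $\mathcal B$, put

$$\langle f\rangle_k=\sum_{i=1}^Ha_{ki}f(b_i)-\sum_{s=1}^ra^*_{ks}f(b_s^*).$$

The matrix $AB=A_{M,H,r}B^{(Q)}_{H,N,r}$ of [3] has the entries $\langle b^\ell\rangle_k$, where $\ell\in\mathbf N_0^N$ and $|\ell|\in1+Q\mathbf N_0$. We write $\|AB\|^2$ for the sum of their squares up to a sufficiently large degree, so that the retained entries generate the whole ideal. As in [3], we assume $b_s^*\ne0$ if $Q\ge2$, and $b_s^*\neq-b_{s'}^*$ if $Q$ is even.

For $\mathcal B\subset[0,\infty)^N$, consider $M$ Poisson mixtures with shared components,

$$p_k(x|w)=\sum_{i=1}^Ha_{ki}\,\mathrm{Po}(x|b_i),\qquad q_k(x)=\sum_{s=1}^ra^*_{ks}\,\mathrm{Po}(x|b^*_s),\qquad \mathrm{Po}(x|b)=\prod_{j=1}^Ne^{-b_j}\frac{b_j^{x_j}}{x_j!}.$$

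Their Kullback function is $K(w)=\sum_kK(q_k\|p_k)$. Weighting the populations by positive proportions changes it only by bounded factors. The ordinary Poisson mixture is the case $M=1$.

Partition $\mathcal B$ into cells $\mathcal B_s$ according to the nearest $b_s^*$, breaking ties by index. Put $C_s=\{i:b_i\in\mathcal B_s\}$ and $y_i=b_i-b_s^*$ for $i\in C_s$. Define

$$\Phi(w)=\sum_{k,s}\Big(\Big|\sum_{i\in C_s}a_{ki}-a^*_{ks}\Big|+\Big|\sum_{i\in C_s}a_{ki}y_i\Big|+\sum_{i\in C_s}a_{ki}|y_i|^2\Big).$$

In the Poisson model, put $S_s=\{j:b^*_{sj}>0\}$. Let $\mathcal N$ be the family of subsets of $\{1,\dots,N\}$ contained in no $S_s$, and define

$$\Psi(w)=\sum_{k,i}a_{ki}\sum_{F\in\mathcal N}\prod_{j\in F}b_{ij}.$$

If all true rates are positive, then $\Psi=0$.

**Lemma 3.**

1. *We have $\|AB\|\asymp\Phi$ on $W$.*
2. *In the Poisson model, suppose that all true weights are positive or that all true rates are positive. Then $K\gtrsim\Phi^2+\Psi$ on $W$, and $K\lesssim\Phi^2+\Psi$ wherever $\Phi$ is sufficiently small.*

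For one row and interior true points, comparisons of this kind appear in [3,4] and, for location mixtures, in Gassiat and van Handel [10]. Appendix A proves the version above. The known values of the threshold are as follows.

**Theorem 4** ([3] for $r=1$; [4]). *For $M=Q=\alpha=1$ and positive true rates, $\lambda=(3r+H-2)/4$ if $N=1$, and $\lambda=(rN+H-1)/2$ if $N\ge2$.*

**Definition 5.** Put $\omega_l=M+N-2l$ for $1\le l\le\min(M-1,N)$. For $j\in\mathbf N_0$, define

$$c(j)=\sum_l\min(j,\omega_l),\qquad G(j)=G_{M,N}(j)=\frac{Nj+c(j)}2 .$$

Let $\eta(j)=1$ if $j$ is one of the $\omega_l$, and $\eta(j)=0$ otherwise.

The function $G$ is concave and $G(0)=0$. It is linear on $\{0,\dots,h\}$ exactly when $M=1$ or $h\le|M-N-1|+1$. The number $c(j)/2$ is the coefficient in [8] of reduced rank regression with dimensions $M-1,j,N$ and true rank zero.

**Theorem 6 (Main theorem).** *Assume that all $a^*_{ks}$ are positive and that all $b^*_s$ are interior points of $\mathcal B$. For all $M,N,H,r,Q$ and $\alpha>0$, the threshold of $\|AB\|^2$ is*

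$$\boxed{\ \lambda=\frac{rN+M(r-1)}2+\min\Big\{\frac{M\alpha h}2,\ \frac{Nh+c(h)}4\Big\}.\ }$$

*If $h=0$, its order is $1$. If $h\ge1$, put $\alpha_c=G(h)/(Mh)$. Then the order is*

$$\theta=\begin{cases}1&\text{if }\alpha<\alpha_c,\\ 1+\eta(h)&\text{if }\alpha>\alpha_c,\\ h+1+\eta(h)&\text{if }\alpha=\alpha_c\text{ and }G\text{ is linear on }\{0,\dots,h\},\\ 2+\eta(h)&\text{otherwise.}\end{cases}$$

*The same values hold for the Kullback function of the Poisson model.*

For $M=1$ we have $c=0$ and $\alpha_c=N/2$. Taking $\alpha=1$ recovers Theorem 4 and supplies its order, which is $H-r+1$ for $N=2$ and $1$ otherwise.

For $M\ge2$, the critical value depends on $h$. It lies in $(N/(2M),N/M]$, and for $h\ge M+N-2$ it equals $\frac N{2M}\big(1+\frac{M-1}h\big)$.

**Example 7.** Let $M=N=3$ and $r=1$. The last two rows give the values for $\alpha=1$.

| $H$ | 2 | 3 | 4 | 5 | 6 |
|---|---|---|---|---|---|
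| $\alpha_c$ | 5/6 | 5/6 | 7/9 | 3/4 | 7/10 |
| $\lambda$ | 11/4 | 4 | 5 | 6 | 27/4 |
| $\theta$ | 1 | 2 | 1 | 2 | 1 |

A true component may also be absent from some populations. Write $\theta_M(h)$ for the order in Theorem 6.

**Theorem 8 (Vanishing weights).** *Assume that all $b_s^*$ are interior points of $\mathcal B$. Put $M_s=\#\{k:a^*_{ks}>0\}$ and*

$$\Lambda_s(j)=\alpha(M-M_s)j+\min\{M_s\alpha j,\ G_{M_s,N}(j)\}.$$

*For both $\|AB\|^2$ and $K$,*

$$2\lambda=rN-M+\sum_{s=1}^r\big(M_s+\alpha(M-M_s)\big)+\min_s\Lambda_s(h),$$

$$\theta=1+\max\sum_{s=1}^r\big(\theta_{M_s}(h_s)-1\big).$$

*The maximum is over those $(h_s)\in\mathbf N_0^r$ with sum $h$ that minimize $\sum_s\Lambda_s(h_s)$.*

Finally we allow zero rates. Put $N_s=|S_s|$ and $G_{M,0}=0$. For $0\le t\le1$, define

$$\tau_s(t)=\min\Big\{\sum_{j\notin S_s}v_j\ :\ v_j\ge1-t,\ \sum_{j\in F\setminus S_s}v_j\ge2-t\ \ (F\in\mathcal N)\Big\},$$

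$$\tau=\min\Big\{\sum_{j=1}^Nv_j\ :\ v_j\ge0,\ \sum_{j\in F}v_j\ge1\ \ (F\in\mathcal N)\Big\}.$$

**Theorem 9 (Vanishing rates).** *In the Poisson model, let all $a^*_{ks}$ be positive. Let $\mathcal B=[0,T]^N$, and let the $b_s^*$ be any distinct points of $[0,T)^N$. Take a prior of Dirichlet–gamma type,*

$$\psi(w)\asymp\prod_{k,i}a_{ki}^{\alpha-1}\prod_{i,j}b_{ij}^{\beta-1},\qquad \alpha,\beta>0.$$

*Put $\mu_0=\min\{2M\alpha,\ M\alpha+\beta\tau\}$ and*

$$\mu_s(m)=\min_{0\le t\le1}\big\{m\big(M\alpha t+\beta\tau_s(t)\big)+(1-t)G_{M,N_s}(m)\big\}.$$

*Then the threshold of $K$ satisfies*

$$2\lambda=M(r-1)+\sum_{s=1}^r\big(N_s+\beta\tau_s(0)\big)+\min\{h\mu_0,\mu_1(h),\dots,\mu_r(h)\}.$$

For $M=1$, this covers every true distribution that is a finite Poisson mixture with at most $H$ components.

**Example 10.** Let $M=\beta=1$ and $N=3$, with true rate vectors $(0,0,0)$, $(0,1,1)$, $(1,0,1)$ and $(1,1,0)$. Then $\tau=1$, $\tau_1(t)=\max\{3-3t,2-t\}$, and $\tau_s(t)=2-t$ for $s\ge2$. Hence

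$$\lambda=9+\frac{H-4}2\min\Big\{2\alpha,\ \frac{\alpha+3}2,\ 3\Big\}.$$

For $H>4$ there are two phase transitions. When $1<\alpha<3$, the minimum is attained at $t=1/2$. At the scale $\varepsilon=n^{-1/2}$, this corresponds to redundant weights of order $n^{-1/4}$, between emptying and merging.

## 2. Conclusion

Theorems 6 and 8 determine the threshold and its order for simplex Vandermonde matrix-type singularities of every size, with interior true points and symmetric Dirichlet priors. In Theorem 6, emptying the redundant components costs $M\alpha h/2$. Merging them costs $Nh/4$ plus half of a reduced rank regression coefficient. The latter term vanishes for one row, so it does not appear in the earlier formulas. The pairs $(\lambda,\theta)$ give the penalties needed in [2] to select the number of shared components.

Theorem 9 determines $\lambda$ only. We have not determined its order, nor treated weights and rates that vanish simultaneously when $M\ge2$.

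## A. Proof of Lemma 3

Taylor's formula at the points $b_s^*$ gives

$$|\langle f\rangle_k|\lesssim\|f\|_{C^2(\mathcal B)}\,\Phi.\tag{1}$$

Suppose that a linear space $\mathcal F$ of smooth functions has the following two properties.

- (a) Values and gradients at $b_1^*,\dots,b_r^*$ can be prescribed arbitrarily in $\mathcal F$.
- (b) Some $\varphi\in\mathcal F+\mathbf R$ satisfies $\varphi(b)\asymp\min_s|b-b_s^*|^2$ on $\mathcal B$.

Then $\langle\varphi\rangle_k\asymp\sum_ia_{ki}|y_i|^2$. Take $f\in\mathcal F$ with one of the data in (a) equal to $1$ and the others equal to $0$. By Taylor's formula, $\langle f\rangle_k$ equals the corresponding mass difference or first moment, up to $O(\sum_ia_{ki}|y_i|^2)$. Since $\langle1\rangle_k=0$, there is a finite set $\mathcal F_0\subset\mathcal F$ with

$$\Phi\lesssim\sum_k\sum_{f\in\mathcal F_0}|\langle f\rangle_k|.\tag{2}$$

**Part 1.** It suffices to check (a) and (b) for the span $\mathcal F$ of the monomials with degree in $1+Q\mathbf N_0$, together with the constants. For $Q=1$, use polynomial interpolation and $\varphi=\prod_s|b-b_s^*|^2$.

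Let $Q\ge2$ and $\nu(b)=(b^\ell)_{|\ell|=Q}$. This map is proper and is an immersion away from $0$. Its fibres are $\{b\}$ for odd $Q$ and $\{\pm b\}$ for even $Q$.

Let $\chi$ be smooth and supported in a small ball about $b_s^*$. Put $\tilde\chi=\chi$ for odd $Q$, and $\tilde\chi(b)=\chi(b)-\chi(-b)$ for even $Q$. Since $\nu$ embeds this ball, we can write

$$\tilde\chi(b)=(b\cdot b_s^*)\,g(\nu(b))$$

with $g$ smooth. Approximating $g$ in $C^2$ by polynomials shows that $\tilde\chi$ lies in the $C^2(\mathcal B)$-closure of $\mathcal F$. The data in (a) attained by $\mathcal F$ therefore form a dense subspace of $\mathbf R^{r(N+1)}$, which is the whole space.

For (b), choose bump functions $0\le\chi_s\le1$ with small supports, equal to $1-|b-b_s^*|^2$ near $b_s^*$ and less than $1$ away from $b_s^*$. Approximate $\sum_s\tilde\chi_s$ in $C^2$ by $f\in\mathcal F$. By (a), a small correction makes the values and gradients agree at every $b_s^*$. If the approximation is close enough, $\varphi=1-f$ satisfies (b).

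**Part 2.** The functions $\mathrm{Po}(x|\cdot)$ span the polynomials multiplied by $e^{-\sum_j b_j}$. This space satisfies (a) and (b). By (2) and Pinsker's inequality, $\Phi^2\lesssim K$.

Under either hypothesis, $q_k(x)=0$ exactly when the support of $x$ belongs to $\mathcal N$. Taking for $x$ the indicator vectors of the sets $F\in\mathcal N$ gives $\sum_kp_k\{q_k=0\}\gtrsim\Psi$. A union bound, with $1-e^{-b}\le b$, gives $\sum_kp_k\{q_k=0\}\le\Psi$. Jensen's inequality and $\log u\le u-1$ give

$$p_k\{q_k=0\}\le K(q_k\|p_k)\le p_k\{q_k=0\}+\sum_{q_k(x)>0}\frac{(p_k(x)-q_k(x))^2}{p_k(x)}.$$

It remains to bound the last sum. By (1), $|p_k(x)-q_k(x)|\le C^{1+|x|}\Phi/x!$. If $q_k(x)>0$, choose $s$ with $a^*_{ks}>0$ and $\operatorname{supp}x\subset S_s$. For small $\Phi$, some $i\in C_s$ has $a_{ki}\gtrsim1$, and hence $b_{ij}\ge b^*_{sj}/2$ for all $j$. Thus $p_k(x)\ge C^{-1-|x|}/x!$. The sum is at most $\Phi^2\sum_xC^{3+3|x|}/x!\lesssim\Phi^2$. ∎

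## B. Proofs of Theorems 6 and 8

The sublevel sets increase with $\varepsilon$, and the orders we claim are unchanged when $\varepsilon$ is multiplied by a constant. We may therefore ignore constant factors in their defining inequalities and take $\varepsilon=4^{-L}$, with $L$ a large integer.

We first treat one cell containing $m+1$ components. For $\rho\in[0,\infty)^m$, put

$$R(\rho)=\int_{|z_1|,\dots,|z_m|\le1}\det\Big(I_N+\sum_i\rho_i^2z_iz_i^t\Big)^{-(M-1)/2}dz .$$

Comparison of quadratic forms shows that $R(\rho)\asymp R(\rho')$ whenever $1+\rho_i\asymp1+\rho'_i$ for all $i$.

For $e\in\mathbf N_0^m$, let $e_{(1)}\ge\dots\ge e_{(m)}$ be its decreasing rearrangement, and put $e_{(j)}=0$ for $j>m$. Write $d_j=e_{(j)}-e_{(j+1)}$ and $2^e=(2^{e_i})_i$.

**Lemma 11.** *Uniformly in $e$,*

$$R(2^e)\asymp\prod_{j=1}^m(1+d_j)^{\eta(j)}\,2^{-c(j)d_j}.$$

*Proof.* The case $M=1$ is trivial. Otherwise let $\Gamma$ be a standard Gaussian $(M-1)\times N$ matrix, with singular values $\sigma_1>\sigma_2>\cdots$. The integrand of $R$ equals $E\exp(-\frac12\sum_i\rho_i^2|\Gamma z_i|^2)$. Integrate each $z_i$ in a basis of singular vectors, comparing the ball with inscribed and circumscribed cubes. This gives

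$$R(\rho)\asymp E\prod_{i,l}(1+\rho_i\sigma_l)^{-1}.$$

The density of the ordered singular values [11, Section 3.2] is proportional to

$$\prod_l\sigma_l^{|M-1-N|}e^{-\sigma_l^2/2}\prod_{l<l'}(\sigma_l^2-\sigma_{l'}^2).$$

This is at most $\prod_l\sigma_l^{\omega_l-1}e^{-\sigma_l^2/2}$, and it is comparable to that bound where $\sigma_{l+1}\le\sigma_l/2$ for all $l$.

We decompose according to the orders of magnitude of the $\sigma_l$, a device also used in [12]. This gives

$$R(2^e)\lesssim\sum_{u_1,u_2,\ldots\in\mathbf N_0}\ \prod_l2^{-\phi_l(u_l)},\qquad\phi_l(u)=\omega_lu+\sum_i(e_i-u)_+ .$$

The disjoint boxes $\sigma_l\in2^{-u_l}4^{-l}[1,2)$ give the reverse bound for the sum restricted to $u_1\le u_2\le\cdots$.

Each $\phi_l$ is convex with integer slopes. Its minimizers form the interval $[e_{(\omega_l+1)},e_{(\omega_l)}]$, and its minimum is

$$e_{(1)}+\dots+e_{(\omega_l)}=\sum_j\min(j,\omega_l)d_j.\tag{3}$$

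Since $\omega_{l+1}=\omega_l-2$, every choice of minimizers satisfies $u_1\le u_2\le\cdots$. Both sums are therefore comparable to $\prod_l(1+d_{\omega_l})2^{-\min\phi_l}$, which is the stated product. ∎

**Lemma 12.** *Let $0<\delta_i,\kappa_i\le1$ for $1\le i\le m$. Let each $I_i$ be either $(\delta_i/4,\delta_i]$, or $[0,\delta_i]$ with $\delta_i\le\varepsilon$. For $y_0\in\mathbf R^N$ and $|y_1|,\dots,|y_m|\le1$, put*

$$P_I(y)=\int_{\prod I_i}\mathbf 1\Big[\Big|y_0+\sum_i\xi_iy_i\Big|\le\varepsilon\Big]\prod_i\xi_i^{\alpha-1}d\xi,\qquad\mathcal D=\det\Big(I_N+\varepsilon^{-2}\sum_i\delta_i^2y_iy_i^t\Big)^{1/2}.$$

*Then*

$$P_I(y)\lesssim\mathcal D^{-1}\prod_i\delta_i^\alpha,\tag{4}$$

$$\int_{y_0\in\mathbf R^N,\ |y_i|\le\kappa_i}P_I^M\,dy\asymp\varepsilon^N\Big(\prod_i\delta_i^{M\alpha}\kappa_i^N\Big)R\big((\delta_i\kappa_i/\varepsilon)_i\big).\tag{5}$$

*Proof.* An index with $I_i=[0,\delta_i]$ changes the sum by at most $\varepsilon$ and changes $\mathcal D$ by a bounded factor. We may integrate it out when proving (4).

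For the other indices, the normalized density of $\xi_i/\delta_i$ is at most a constant times the standard Gaussian density. With independent standard Gaussians $g_i$, we get

$$P_I\prod_i\delta_i^{-\alpha}\lesssim E\exp\Big(-\frac{|y_0+\sum_i\delta_ig_iy_i|^2}{2\varepsilon^2}\Big)\lesssim\mathcal D^{-1}.$$

This proves (4).

By Fubini's theorem, $\int P_I\,dy_0\asymp\varepsilon^N\prod_i\delta_i^\alpha$. As a function of $y_0$, $P_I$ is supported in the image of a ball of radius $\sqrt{m+1}$ under the matrix $(\varepsilon I_N,\delta_1y_1,\dots,\delta_my_m)$. That image has volume $\asymp\varepsilon^N\mathcal D$. Using (4) for the upper bound and Hölder's inequality for the lower bound, we obtain

$$\int P_I^M\,dy_0\asymp\varepsilon^N\mathcal D^{-(M-1)}\prod_i\delta_i^{M\alpha}.$$

Integration over $y_i=\kappa_iz_i$ gives (5). ∎

Now define

$$P(y)=\int_{[0,1]^m}\mathbf 1\Big[\Big|y_0+\sum_i\xi_iy_i\Big|\le\varepsilon,\ \ \xi_i|y_i|^2\le\varepsilon\ (1\le i\le m)\Big]\prod_i\xi_i^{\alpha-1}d\xi,$$

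$$U_{M,m}=\int_{y_0\in\mathbf R^N,\ |y_1|,\dots,|y_m|\le1}P(y)^M\,dy .$$

**Proposition 13.** *We have $U_{M,m}\asymp\varepsilon^{N+\min\{M\alpha m,\,G(m)\}}L^{\theta_M(m)-1}$.*

*Proof.* The case $m=0$ is immediate, so let $m\ge1$. Put

$$E_j=G(j)+M\alpha(m-j)\qquad(0\le j\le m).$$

Let $E_*$ be the minimum and $J$ the set of minimizers. The sequence $E_j$ is concave. Hence $E_*=\min\{M\alpha m,G(m)\}$, and either $J\subset\{0,m\}$ or the sequence is constant. If $G$ is linear on $\{0,\dots,m\}$, then $\eta(j)=0$ for $j<m$. Checking the four cases of Theorem 6 now gives

$$\sum_{j\in J}(1+\eta(j))=\theta_M(m).$$

For $e\in\{0,\dots,L\}^m$, let $P_e$ be the function $P_I$ with $\delta_i=\varepsilon4^{e_i}$. Here $I_i=[0,\varepsilon]$ if $e_i=0$, and $I_i=(\delta_i/4,\delta_i]$ otherwise. Put

$$D(e)=R(2^e)\prod_i(\varepsilon4^{e_i})^{M\alpha}2^{-Ne_i}.$$

Set $d_0=L-e_{(1)}$, so that $d_0+\dots+d_m=L$. Since $\sum_ie_i=\sum_jjd_j$, Lemma 11 gives

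$$D(e)\asymp\prod_{j=0}^m(1+d_j)^{\eta(j)}4^{-E_jd_j}.\tag{6}$$

Each $(d_0,\dots,d_m)\in\mathbf N_0^{m+1}$ with sum $L$ arises from between $1$ and $m!$ vectors $e$. After factoring out $\varepsilon^{E_*}$, the sums over $d_j$ with $j\notin J$ converge. The remaining coordinates have $O(L^{|J|-1})$ choices. A matching lower bound comes from taking $d_j=0$ off $J$ and $d_j\asymp L$ on $J$. Hence

$$\sum_eD(e)\asymp\varepsilon^{E_*}L^{\theta_M(m)-1}.\tag{7}$$

It remains to prove $U_{M,m}\asymp\varepsilon^N\sum_eD(e)$. On the domain of integration,

$$\sum_eP_e\,\mathbf 1[\,|y_i|\le2^{-e_i}\ \forall i\ge1]\ \le\ P\ \le\ \sum_eP_e\,\mathbf 1[\,|y_i|<2^{1-e_i}\ \forall i\ge1].\tag{8}$$

The lower bound follows from (5), because $(\sum x_e)^M\ge\sum x_e^M$ for nonnegative $x_e$. For the upper bound we distinguish three cases, which together cover all possibilities.

*Case 1: $|J|=1$.* Minkowski's inequality, (8) and (5) give

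$$U_{M,m}\lesssim\varepsilon^N\Big(\sum_eD(e)^{1/M}\Big)^M.$$

If $J=\{j\}$, then (6) gives $\sum_eD(e)^{1/M}\lesssim(\varepsilon^{E_*}L^{\eta(j)})^{1/M}$. This is the required bound.

*Case 2: $\gamma=N-M\alpha>0$.* Partition the domain into sets $Y_f$, for $f\in\{0,\dots,L\}^m$. On $Y_f$ we require $2^{-f_i-1}<|y_i|\le2^{-f_i}$ if $f_i<L$, and $|y_i|\le2^{-L}$ if $f_i=L$. On $Y_f$, only the terms $e=f-u$ with all $u_i\ge-1$ occur in the upper bound of (8).

For such a term put $g_i=f_i-2u_i=e_i-u_i$, so that $-u_i\le g_i\le L+1$. Let $\hat g_i$ be the point of $[0,L]$ nearest to $g_i$. Apply (5) with $\kappa_i=2^{-f_i}$. Since $R(2^g)\asymp R(2^{\hat g})$,

$$\int_{Y_f}P_{f-u}^M\lesssim\varepsilon^ND(\hat g)\prod_i2^{(N-2M\alpha)(\hat g_i-g_i)-2\gamma u_i}\lesssim\varepsilon^ND(\hat g)\prod_i2^{-\gamma u_i}.$$

The last step uses $0<\hat g_i-g_i\le u_i$ when $g_i<0$, and $|\hat g_i-g_i|\le1$ otherwise.

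For fixed $u$, the map $f\mapsto\hat g$ is at most $\prod_i(u_i+3)$-to-one. The sets $Y_f$ are disjoint, so Minkowski's inequality in $u$ alone gives

$$U_{M,m}^{1/M}\lesssim\Big(\varepsilon^N\sum_eD(e)\Big)^{1/M}\sum_u\prod_i\big((u_i+3)2^{-\gamma u_i}\big)^{1/M}.$$

The last series converges.

*Case 3: $|J|\ge2$ and $M\alpha\ge N$.* Here $E_0=E_m$, so $M\alpha m=G(m)\le Nm$. Thus $M\alpha=N$ and $c(m)=Nm$, which forces $M\ge N+m$. We must prove

$$U_{M,m}\lesssim\varepsilon^{N(m+1)}L^{m+\eta(m)},\tag{9}$$

where $\eta(m)=1$ exactly when $M=N+m$.

On the support of $P$ we have $|y_0|\le\varepsilon+m\sqrt\varepsilon\le1$. Keep the condition $|y_0|\le1$ and discard the quadratic conditions. Multiply the linear condition by $\xi_0\in[1/2,1]$, take $\xi_0\xi_i$ as new variables, and integrate over $\xi_0$. Applying (4) to the $m+1$ vectors $y_0,\dots,y_m$, with shift zero, gives

$$P\lesssim\sum_\delta\tilde P_\delta,\qquad\tilde P_\delta=\Big(\prod_{i=0}^m\delta_i^\alpha\Big)\det\Big(I_N+\varepsilon^{-2}\sum_{i=0}^m\delta_i^2y_iy_i^t\Big)^{-1/2}.$$

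Here $\delta_0=1$, and $\delta_1,\dots,\delta_m$ range over $\{1,4^{-1},4^{-2},\dots\}$.

For $\kappa_0,\dots,\kappa_m$ in the same set, let $Y'_\kappa$ be the product of the shells $\kappa_i/4<|y_i|\le\kappa_i$. Put $\rho_i=\delta_i\kappa_i/\varepsilon$. Since $M\alpha=N$,

$$\int_{Y'_\kappa}\tilde P_\delta^M=\varepsilon^{N(m+1)}\prod_{i=0}^m\rho_i^N\int_{1/4<|z_i|\le1}\det\Big(I_N+\sum_{i=0}^m\rho_i^2z_iz_i^t\Big)^{-M/2}dz.$$

Let $\rho_*=\rho_{i_*}$ be the largest $\rho_i$, and let $\bar z_i$ be the projection of $z_i$ onto $z_{i_*}^\perp$. By monotonicity of the Schur complement, the determinant is at least

$$(1+\rho_*^2/16)\det\Big(I_{N-1}+\sum_{i\ne i_*}\rho_i^2\bar z_i\bar z_i^t\Big).$$

The integral of $\det(I+ZZ^t)^{-M/2}$ over all $(N-1)\times m$ matrices $Z$ is finite. Indeed, for positive definite $\Sigma$ and $a>N-1$,

$$\int_{\mathbf R^{N-1}}\det(\Sigma+zz^t)^{-a/2}dz=C_a(\det\Sigma)^{-(a-1)/2},$$

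and we apply this with $a=M,M-1,\dots,M-m+1$. Rescaling each $\bar z_i$ by $\rho_i$ therefore gives

$$\int_{Y'_\kappa}\tilde P_\delta^M\lesssim\varepsilon^{N(m+1)}\frac{\rho_*^{N+m}}{(1+\rho_*)^M}\prod_{i=0}^m\frac{\rho_i}{\rho_*}.\tag{10}$$

Group the pairs $(\kappa,\delta)$ by the vector $u\in\mathbf Z^m$ defined by $\rho_i=4^{u_i}\rho_0$, and put $|u|=\max_i|u_i|$. The last product in (10) is at most $4^{-|u|}$.

Fix $u$. Then $\kappa$ determines $\delta$, so the functions $\tilde P_\delta\mathbf 1_{Y'_\kappa}$ in this group have disjoint supports. The number $\rho_*\le1/\varepsilon$ is a power of $4$, and it determines $\kappa_0$ and every $\rho_i$. Since $\varepsilon\rho_i\le\kappa_i\le1$, each other $\kappa_i$ has $O(L+|u|+|\log\rho_*|)$ possible values. The sum of (10) over the group is thus at most a constant times

$$\varepsilon^{N(m+1)}4^{-|u|}\sum_{\rho_*\le1/\varepsilon}\frac{\rho_*^{N+m}}{(1+\rho_*)^M}\big(L+|u|+|\log\rho_*|\big)^m\lesssim\varepsilon^{N(m+1)}4^{-|u|}(1+|u|)^mL^{m+\eta(m)}.$$

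Minkowski's inequality in $u$ proves (9). ∎

**Proof of Theorem 8.** By Lemma 3, it suffices to estimate the measure of $\{\Phi\le\varepsilon\}$. We may take the rows to be independent Dirichlet vectors and the $b_i$ to be uniform. For small $\varepsilon$, every $C_s$ is nonempty. Fix the partition $(C_s)$ and write $|C_s|=h_s+1$.

In each row, the cell masses $\sum_{i\in C_s}a_{ki}$ have the Dirichlet law with parameters $\alpha(h_s+1)$. The normalized weight vectors within the cells are symmetric Dirichlet vectors, independent of each other and of the masses. The probability that all masses are within $\varepsilon$ of their true values is comparable to $\varepsilon$ raised to the power

$$\sum_sM_s-M+\alpha\sum_s(M-M_s)(h_s+1).$$

If $a^*_{ks}=0$, the mass condition already implies the two moment conditions for row $k$ in cell $s$.

If $a^*_{ks}>0$, those conditions become $|\sum_i\tilde a_iy_i|\lesssim\varepsilon$ and $\tilde a_i|y_i|^2\lesssim\varepsilon$ for the normalized weights $\tilde a_i$. Given the $y_i$, these $M_s$ rows are independent and identically distributed. The cell therefore contributes the integral of the $M_s$-th power of a one-row probability.

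Split that probability according to the index of the largest weight. Up to constants, symmetry lets us fix this index, which we call $0$. The ratios $\xi_i=\tilde a_i/\tilde a_0\in[0,1]$ have density $\asymp\prod_i\xi_i^{\alpha-1}$. The conditions become those defining $P$, together with $|y_0|^2\lesssim\varepsilon$, which follows from them.

The cell contains a ball about $b_s^*$ and is contained in another. Dilating $y$ only changes constants, so the cell contributes $\asymp U_{M_s,h_s}$. Proposition 13 gives

$$V(\varepsilon)\asymp\varepsilon^{rN-M+\sum_s(M_s+\alpha(M-M_s))}\sum_{h_1+\dots+h_r=h}\ \prod_s\varepsilon^{\Lambda_s(h_s)}L^{\theta_{M_s}(h_s)-1}.$$

Each $\Lambda_s$ is concave and vanishes at $0$. For $h\ge1$, this implies $\Lambda_s(h_s)\ge(h_s/h)\Lambda_s(h)$. The least value of $\sum_s\Lambda_s(h_s)$ is therefore $\min_s\Lambda_s(h)$, and both formulas follow. ∎

**Proof of Theorem 6.** Now every $M_s$ equals $M$, and every $\Lambda_s$ equals $\Lambda(j)=\min\{M\alpha j,G(j)\}$. Theorem 8 gives $\lambda$. The allocation $(h,0,\dots,0)$ is optimal and has order $\theta_M(h)$.

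Consider an optimal allocation with all $h_s<h$. Then $\Lambda(h_s)=(h_s/h)\Lambda(h)$ for every $s$.

If $G$ is linear on $\{0,\dots,h\}$, then $\theta_M(h_s)-1$ equals $h_s$ for $\alpha=\alpha_c$ and equals $0$ otherwise. These numbers sum to at most $\theta_M(h)-1$.

If $G$ is not linear there, concavity gives

$$G(h_s)>(h_s/h)G(h)\ge\Lambda(h_s)\qquad\text{whenever }h_s>0.$$

Thus $M\alpha h_s<G(h_s)$, and $\theta_M(h_s)=1$.

In both cases the order of the allocation is at most $\theta_M(h)$. ∎

## C. Proof of Theorem 9

Below, $L^C$ denotes some fixed power of $L$. Such factors do not affect $\lambda$.

We use a volume form of the Newton polyhedron rule for monomials; compare [13]. Consider a subset of $[0,T]^d$ defined by finitely many inequalities $\prod_{j\in F}b_j\lesssim\varepsilon^{\gamma_F}$, with $F\ne\emptyset$ and $0\le\gamma_F\le2$. Uniformly in the $\gamma_F$, its measure under $\prod_jb_j^{\beta-1}db$ is at most

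$$L^C\varepsilon^{\beta v_*},\qquad v_*=\min\Big\{\sum_jv_j:\ v\ge0,\ \sum_{j\in F}v_j\ge\gamma_F\text{ for all }F\Big\}.\tag{11}$$

To see this, divide each axis into $O(L)$ intervals on which $b_j\asymp\varepsilon^{v_j}$, together with $[0,\varepsilon^2]$, for which we put $v_j=2$. If a box meets the set, its vector $v$ becomes feasible after adding $O(1/L)$ to each entry. Each such box has measure $\lesssim\varepsilon^{\beta v_*}$.

By Lemma 3, we must estimate the measure of $\{\Phi\lesssim\varepsilon,\ \Psi\lesssim\varepsilon^2\}$. Separate the cell masses and the largest weights as in the proof of Theorem 8. The masses contribute $\varepsilon^{M(r-1)}$.

In cell $s$, let $y_i\in\mathbf R^{N_s}$ now denote only the coordinates of $b_i-b_s^*$ in $S_s$. The other coordinates are nonnegative and cannot cancel. With $\xi_0=1$, the conditions for one row are

$$\Big|\sum_{i\ge0}\xi_iy_i\Big|\lesssim\varepsilon,\qquad\xi_i|y_i|^2\lesssim\varepsilon,\qquad\xi_ib_{ij}\lesssim\varepsilon\ \ (j\notin S_s),\qquad\xi_i\prod_{j\in F}b_{ij}\lesssim\varepsilon^2\ \ (F\in\mathcal N).\tag{12}$$

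Lemmas 11 and 12 hold trivially in dimension zero, so $N_s=0$ is allowed. Put

$$X=M(r-1)+\sum_s\big(N_s+\beta\tau_s(0)\big).$$

**Upper bound on the volume.** Divide the range of each $\xi_i$, $i\ge1$, into $[0,\varepsilon^2]$ and $2L$ intervals $(\delta/4,\delta]$. Write the right endpoint as $\delta_i=\varepsilon^{t_i}$. By Hölder's inequality, at the cost of a factor $L^C$ we may use the same intervals in all $M$ rows.

Call a component *heavy* if $\delta_i>C_0\varepsilon$, and *light* otherwise. Choose $C_0\ge1$ so large that (12) forces $b_{ij}\ge b^*_{sj}/2$ for heavy $i$ and $j\in S_s$.

A light component changes the first condition of (12) by $O(\varepsilon)$, so it can be removed from that condition. By the last condition and (11), it contributes at most

$$L^C\varepsilon^{M\alpha t_i+\beta(2-t_i)\tau}\lesssim L^C\varepsilon^{\mu_0},$$

since $1-O(1/L)\le t_i\le2$.

For heavy components and for component $0$, the coordinates in $S_s$ are bounded away from zero. Thus (12) separates into conditions on the $y_i$ and conditions on the remaining coordinates. By (11), the latter contribute at most $L^C\varepsilon^{\beta\tau_s(t_i)}$ per component, with $t_0=0$.

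Suppose the cell has $m$ heavy components besides component $0$. By (5) in dimension $N_s$, their weights and the $y_i$ contribute $\lesssim\varepsilon^{N_s}D(e)$, where $e_i=(1-t_i)L$. By Lemma 11 and (3), component $0$ and the heavy components together contribute at most $L^C\varepsilon^{N_s+\beta\tau_s(0)+\Theta(t)}$, where

$$\Theta(t)=\sum_{i=1}^m\Big(M\alpha t_i+\beta\tau_s(t_i)+\frac{N_s(1-t_i)}2\Big)+\frac12\sum_l\ \max_{|I|\le\omega_l}\sum_{i\in I}(1-t_i).$$

Here the $\omega_l$ are formed with $M$ and $N_s$, and $I$ ranges over subsets of $\{1,\dots,m\}$.

The function $\tau_s$ is convex and piecewise linear, because it is the value of a linear program whose right-hand side is affine in $t$. Hence $\Theta$ is convex and symmetric on $[0,1]^m$. Its minimum is attained with all $t_i$ equal, and so it equals $\mu_s(m)$.

Each $\mu_s$ is a minimum of concave functions of $m$ and vanishes at $0$. Thus $\mu_s(m)\ge(m/h)\mu_s(h)$ for $1\le m\le h$. The heavy and light components number $h$ in total. Multiplying over the cells and summing over all choices gives

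$$V(\varepsilon)\lesssim L^C\varepsilon^{X+\min\{h\mu_0,\mu_1(h),\dots,\mu_r(h)\}}.$$

**Lower bound on the volume.** Fix $s$ and $t\in[0,1)$. Put all $h$ redundant components in cell $s$, with $e_i=\lfloor(1-t)L\rfloor$. Restrict their weights to the intervals defining $P_e$, and require $|y_i|\le2^{-e_i}$. For $j\notin S_s$, require $b_{ij}\le\varepsilon^{v_j}$, where $v$ is optimal for $\tau_s(t)$. For component $0$ of each cell $s'$, use instead a vector optimal for $\tau_{s'}(0)$.

For small $\varepsilon$, these restrictions and the first condition of (12) imply the remaining conditions, and they keep all components in their cells. By (5) and Lemma 11,

$$V(\varepsilon)\gtrsim\varepsilon^{X+h(M\alpha t+\beta\tau_s(t))+(1-t)G_{M,N_s}(h)}.$$

By continuity in $t$,

$$\limsup_{\varepsilon\to0}\frac{\log V(\varepsilon)}{\log\varepsilon}\le X+\mu_s(h).$$

Finally, let $t\in\{1,2\}$ and let $v$ be optimal for $\tau$. Restrict $h$ components by $a_{ki}\le\varepsilon^t$ and $b_{ij}\le T\varepsilon^{(2-t)v_j}$. Assign one of the other $r$ components to each $b_s^*$. Keep its weights and its coordinates in $S_s$ within $O(\varepsilon)$ of the true values, and restrict its other coordinates as for component $0$ above.

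On this set, $\Phi\lesssim\varepsilon$ and $\Psi\lesssim\varepsilon^2$. Its measure is

$$\gtrsim\varepsilon^{X+h(M\alpha t+\beta(2-t)\tau)}.$$

The better of the two choices of $t$ gives the exponent $X+h\mu_0$. The upper and lower bounds on the exponent agree, which proves the theorem. ∎

## References

[1] Watanabe, S. *Algebraic Geometry and Statistical Learning Theory*; Cambridge University Press, 2009.

[2] Drton, M.; Plummer, M. A Bayesian information criterion for singular models. *J. R. Statist. Soc. B* **2017**, *79*, 323–380.

[3] Aoyagi, M. Learning coefficients and information criteria. *Frontiers in Artificial Intelligence and Applications* **2019**, doi:10.3233/FAIA190199.

[4] Sato, K.; Watanabe, S. Bayesian generalization error of Poisson mixture and simplex Vandermonde matrix type singularity. arXiv:1912.13289.

[5] Rousseau, J.; Mengersen, K. Asymptotic behaviour of the posterior distribution in overfitted mixture models. *J. R. Statist. Soc. B* **2011**, *73*, 689–710.

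[6] Watanabe, T.; Watanabe, S. Asymptotic behavior of Bayesian generalization error in multinomial mixtures. arXiv:2203.06884.

[7] Yamazaki, K.; Kaji, D. Comparing two Bayes methods based on the free energy functions in Bernoulli mixtures. *Neural Netw.* **2013**, *44*, 36–43.

[8] Aoyagi, M.; Watanabe, S. Stochastic complexities of reduced rank regression in Bayesian estimation. *Neural Netw.* **2005**, *18*, 924–933.

[9] Hayashi, N. The exact asymptotic form of Bayesian generalization error in latent Dirichlet allocation. *Neural Netw.* **2021**, *137*, 127–137.

[10] Gassiat, E.; van Handel, R. The local geometry of finite mixtures. *Trans. Amer. Math. Soc.* **2014**, *366*, 1047–1072.

[11] Muirhead, R. J. *Aspects of Multivariate Statistical Theory*; Wiley, 1982.

[12] Zheng, L.; Tse, D. N. C. Diversity and multiplexing: a fundamental tradeoff in multiple-antenna channels. *IEEE Trans. Inform. Theory* **2003**, *49*, 1073–1096.

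[13] Howald, J. A. Multiplier ideals of monomial ideals. *Trans. Amer. Math. Soc.* **2001**, *353*, 2665–2671.
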